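\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\n}{\mathbf{n}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\ran}{\mathrm{ran}}

\begin{document}
\title{Cylindric Logics for Rough Concept Analysis: Representation without Distributivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cylindric Logics for Rough Concept Analysis}
\institute{}
\maketitle

\begin{abstract}
Rough formal contexts with several permuting indiscernibility relations lead to lattices with commuting approximation operators, the nondistributive counterparts of diagonal-free cylindric algebras. We prove that every such algebra is an algebra of lattice-valued relations on a two-element set, with the operators acting as quantifiers. In each finite dimension $n$, the theorem extends to unary order-preserving normal operators, to orthocomplements and, on a set of $2n$ elements, to substitutions. Hence the $n$-variable fragments of relational, equality-free first-order lattice logic and orthologic are finitely axiomatizable. Moreover, every relation algebra is an algebra of $6\times 6$ matrices over an ortholattice, with a lattice-valued equivalence relation as its identity. We also show where the classical obstruction returns. For $n\geq 3$ and a finite signature of order-preserving normal operators, the equational theory of lattice-valued $n$-ary relations is finitely axiomatizable if and only if all the operators are unary. For $n\geq 4$ and in the presence of substitutions, modular or orthomodular truth values yield a quasi-equational theory which is not finitely axiomatizable.
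\end{abstract}

\section{Introduction}

The present work belongs to the study of `nondistributive' rough algebras initiated by Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis \cite{GJMPT} and developed in \cite{RC}. These algebras come from Kent's Rough Concept Analysis \cite{Kent}. Under a compatibility assumption, an indiscernibility relation on the objects of a formal context induces an adjoint pair $\Diamond\dashv\Box$ of {\em strict approximation operators} on the concept lattice. We ask what becomes of their logic when there are several such relations. In classical rough set theory this step leads to diagonal-free cylindric algebras \cite{Comer}, and so to the central negative results of algebraic logic: for $n\geq 3$, the algebras of $n$-ary relations cannot be finitely axiomatized \cite{Monk,Johnson}, and their equational theory is undecidable \cite{Maddux80}. The usual remedy is to restrict the set of available tuples (cf.~\cite{AT}). Here all tuples are kept, and relations take their values in a concept lattice.

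On the algebraic side, the representation problem then has a positive solution. The laws of the strict operators and their commutation suffice, and finite algebras have finite representations. This remains true with Kent's operators or other unary order-preserving normal operators on the truth values, with an orthocomplement, and with substitutions (Theorem \ref{thm:rep}). The result applies in particular to Boolean algebras which have no classical representation. Thus all relation algebras, including the nonrepresentable ones of Lyndon \cite{Lyndon}, are algebras of ortholattice-valued relations (Corollary \ref{cor:ra}).

On the logical side, it follows that reasoning with $n$ variables in relational first-order lattice logic or orthologic never needs further variables, and that countermodels need only $2n$ individuals (Corollary \ref{cor:fo}). These properties depend on the arity of the connectives. We extend the Monk--Johnson theorem to every class of complete truth-value lattices with a binary join-preserving connective, provided that classical conjunction is among its interpretations (Theorem \ref{thm:fusion}). No associativity, commutativity, weakening or contraction is assumed. For finite signatures of order-preserving normal operators and $n\geq 3$, the two theorems give an exact dichotomy (Theorem \ref{thm:dich}). With substitutions and $n\geq 4$, the modular law and the orthomodular law each restore the obstruction for quasi-equations (Theorem \ref{thm:mod}).

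The closest earlier results concern one variable. Following the method of \cite{BH}, Cintula, Metcalfe and Tokuda \cite{CMT} derive functional representations in dimension one from superamalgamation, which covers lattices. Lin and McDonald \cite{LM} represent the monadic ortholattices of \cite{Harding}, as well as locally finite substitution-free polyadic ortholattices. Our construction is a many-copy version of the amalgamation of lattices \cite{Jonsson} and of ortholattices \cite{BrunsHarding} by MacNeille completion. The finite algebras in the negative results are variants of those of Monk \cite{Monk} and Maddux \cite{Maddux89}; what we add is that they obstruct nondistributive representations too. Throughout, equality is either absent or lattice-valued. We make no claim about two-valued equality.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation, mostly following \cite{GJMPT,GW}. All lattices are bounded, and homomorphisms preserve the bounds. We fix an integer $n\geq 1$ and write $\n=\{0,\ldots,n-1\}$.

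For $T\subseteq A\times X$, $B\subseteq A$ and $Y\subseteq X$, put
\[T^{(0)}[Y]=\{a\mid aTx\text{ for all }x\in Y\},\qquad T^{(1)}[B]=\{x\mid aTx\text{ for all }a\in B\}.\]
A {\em formal context} is a triple $\mathbb{P}=(A,X,I)$ with $I\subseteq A\times X$. A {\em concept} is a pair $(B,Y)$ with $B=I^{(0)}[Y]$ and $Y=I^{(1)}[B]$; its components are its {\em extension} and {\em intension}. Ordered by inclusion of extensions, the concepts form a complete lattice $\mathbb{P}^+$. A relation $T\subseteq A\times X$ is {\em $I$-compatible} if each $T^{(0)}[\{x\}]$ is an extension and each $T^{(1)}[\{a\}]$ is an intension. It then induces maps $\langle T\rangle\dashv[T]$ on $\mathbb{P}^+$, where $[T](B,Y)$ has extension $T^{(0)}[Y]$ and $\langle T\rangle(B,Y)$ has intension $T^{(1)}[B]$.

For a preorder $\sqsubseteq$ on $P$, the concept lattice of $(P,P,\sqsubseteq)$ is its {\em MacNeille completion}. The map $p\mapsto({\downarrow}p,{\uparrow}p)$ preserves and reflects the order. Its image is join-dense and meet-dense, so it preserves all existing joins and meets.

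A {\em signature} $\mathcal{L}=(\mathcal{F},\mathcal{G})$ consists of two disjoint sets of connectives of positive arity. An {\em $\mathcal{L}$-algebra} is a lattice in which each $f\in\mathcal{F}$ preserves finite joins, and each $g\in\mathcal{G}$ finite meets, in every coordinate. It is {\em complete} if the lattice is complete and the same holds for arbitrary joins and meets. An {\em abstract Kent algebra} \cite{GJMPT} is a lattice with adjoint pairs $\Diamond_s\dashv\Box_s$ and $\Diamond_\ell\dashv\Box_\ell$ such that $\Diamond_s$ is a closure operator and $\Diamond_\ell$ is an interior operator. We put its diamonds in $\mathcal{F}$ and its boxes in $\mathcal{G}$. An {\em ortholattice} is a lattice with an order-reversing involution satisfying $a\wedge a^\perp=\bot$.

We use the following facts on the canonical extension of a lattice \cite{GH,DGP}. A unary map preserving finite joins has a $\sigma$-extension preserving all joins, and on such maps $\sigma$-extension respects identity, order and composition. The dual holds for maps preserving finite meets and their $\pi$-extensions. The two extensions of a homomorphism coincide, and adjoint pairs extend to adjoint pairs. A finite lattice is its own canonical extension.

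\section{Motivation: several indiscernibility relations}

If $E$ is an equivalence relation on the objects of $(A,X,I)$, Kent's {\em strict approximation} of $I$ is the relation $S$ such that $aSx$ iff $bIx$ for all $b$ with $aEb$.

\begin{definition}
An {\em $n$-dimensional rough formal context} is a tuple $\mathbb{G}=(\mathbb{P},(E_i)_{i\in\n})$ such that the $E_i$ are pairwise permuting equivalence relations on the objects of $\mathbb{P}$ whose strict approximations $S_i$ are $I$-compatible. Its {\em complex algebra} is $\mathbb{G}^+=(\mathbb{P}^+,(\langle S_i\rangle,[S_i])_{i\in\n})$.
\end{definition}
We require only the compatibility needed to define the strict operators, which is weaker than amenability in the sense of \cite{GJMPT}.

\begin{lemma}\label{lem:commute}
In $\mathbb{G}^+$, the maps $\langle S_i\rangle$ are pairwise commuting closure operators.
\end{lemma}
\begin{proof}
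The extension of $[S_i]c$ consists of the objects whose $E_i$-class is included in the extension of $c$. So the $[S_i]$ are interior operators, and they commute because the $E_i$ permute. Now pass to left adjoints. \qed
\end{proof}

The basic classical example is a set $D^n$ of tuples with the relations $\equiv_i$, where $d\equiv_i e$ means that $d$ and $e$ agree outside coordinate $i$. Its lattice-valued version is as follows.

\begin{definition}
Let $\Lat$ be a complete lattice, possibly with further operations, and let $D\neq\varnothing$. The {\em cylindric set algebra} $\Lat^{D^n}$ consists of all maps $r:D^n\to\Lat$, with the pointwise operations of $\Lat$ and
\[(\Diamond_i r)(d)=\bigvee_{e\equiv_i d}r(e),\qquad (\Box_i r)(d)=\bigwedge_{e\equiv_i d}r(e).\]
The {\em polyadic set algebra} also has the operations $(s_\sigma r)(d)=r(d\sigma)$, for all $\sigma:\n\to\n$.
\end{definition}

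\begin{lemma}\label{lem:setrfc}
For every complete lattice $\Lat$, the cylindric set algebra $\Lat^{D^n}$ is isomorphic to the complex algebra of an $n$-dimensional rough formal context.
\end{lemma}
\begin{proof}
Let $A=X=D^n\times\Lat$, and let $(d,a)I(e,b)$ iff $d\neq e$ or $a\leq b$. The concepts are exactly the pairs $(\{(d,a)\mid a\leq r(d)\},\{(e,b)\mid r(e)\leq b\})$ with $r\in\Lat^{D^n}$. Let $(d,a)E_i(d',a')$ iff $d\equiv_i d'$ and $a=a'$. These relations permute, and $(d,a)S_i(e,b)$ iff $d\not\equiv_i e$ or $a\leq b$. By the description of the concepts, $S_i$ is $I$-compatible, and $\langle S_i\rangle$ and $[S_i]$ act as $\Diamond_i$ and $\Box_i$. \qed
\end{proof}

\section{Cylindric and polyadic lattices}

We now list the evident laws of set algebras. In this section and the next, $\mathsf{B}$ is one of the following varieties: the $\mathcal{L}$-algebras for a signature $\mathcal{L}$ of {\em unary} connectives (lattices, if $\mathcal{L}$ is empty), the abstract Kent algebras, or the ortholattices.

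\begin{definition}
A {\em cylindric $\mathsf{B}$-algebra} of dimension $n$ is a member of $\mathsf{B}$ with operations $\Diamond_i,\Box_i$ ($i\in\n$) such that:
\begin{itemize}
\item[C1] $\Diamond_i\dashv\Box_i$;
\item[C2] $a\leq\Diamond_i a$ and $\Diamond_i\Diamond_i a\leq\Diamond_i a$;
\item[C3] $\Diamond_i\Diamond_j=\Diamond_j\Diamond_i$;
\item[C4] $f\Diamond_i=\Diamond_i f$ and $g\Box_i=\Box_i g$ for $f\in\mathcal{F}$ and $g\in\mathcal{G}$; for ortholattices, $(\Diamond_i a)^\perp=\Box_i(a^\perp)$.
\end{itemize}
A {\em polyadic $\mathsf{B}$-algebra} has in addition endomorphisms $s_\sigma$ of its $\mathsf{B}$-reduct, for $\sigma:\n\to\n$, such that:
\begin{itemize}
\item[P1] $s_{\mathrm{id}}=\mathrm{id}$ and $s_\sigma s_\rho=s_{\sigma\rho}$;
\item[P2] $s_\sigma\Diamond_i=s_\rho\Diamond_i$ if $\sigma$ and $\rho$ agree outside $i$;
\item[P3] $s_\sigma\Diamond_i=\Diamond_j s_\sigma$ and $s_\sigma\Box_i=\Box_j s_\sigma$ if $\sigma^{-1}(j)=\{i\}$;
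\item[P4] $\Diamond_j s_\sigma=s_\sigma$ if $j\notin\ran(\sigma)$.
\end{itemize}
\end{definition}
For lattices and ortholattices we speak of cylindric or polyadic (ortho)lattices. Conditions C1 and C2 are the laws of the strict operators of Kent algebras, and P1--P4 are adapted from Halmos \cite{Halmos}. All these conditions can be written as equations, and direct evaluation shows that they hold in the set algebras over complete members of $\mathsf{B}$. By C1 and C2, $\Diamond_i\Box_i=\Box_i$.

For $J\subseteq\n$, let $\Diamond_J$ be the composite of the $\Diamond_i$ with $i\in J$, and let $\Box_J$ be its right adjoint.

\begin{lemma}\label{lem:calc}
For $J,K\subseteq\n$:
\begin{enumerate}
\item $\Diamond_J\Diamond_K=\Diamond_{J\cup K}$, and $\Diamond_J\leq\Diamond_K$ if $J\subseteq K$;
\item $s_\sigma\Diamond_J=s_\rho\Diamond_J$ if $\sigma$ and $\rho$ agree outside $J$;
\item $s_\pi\Diamond_J=\Diamond_{\pi[J]}s_\pi$ for every permutation $\pi$.
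\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from C2 and C3, and item 3 from P3. For item 2, change $\sigma$ into $\rho$ at one $i\in J$ at a time, using P2 and $\Diamond_J=\Diamond_i\Diamond_J$. \qed
\end{proof}

Boolean examples will come from matrices. For a map $M$ defined on $\n\times\n$, put $(M\sigma)(i,j)=M(\sigma i,\sigma j)$. Write $M\equiv_J N$ if $M$ and $N$ agree on $(\n\setminus J)^2$. If a set $\mathcal{M}$ of such maps is closed under all $M\mapsto M\sigma$, let $\mathcal{M}^+$ be the Boolean algebra $\mathcal{P}(\mathcal{M})$ with
\[\Diamond_i U=\{M\mid M\equiv_i N\text{ for some }N\in U\},\qquad s_\sigma U=\{M\mid M\sigma\in U\},\]
and with $\Box_i$ the Boolean dual of $\Diamond_i$. Conditions C1, C2, C4, P1, P2 and P4 are immediate. So is P3 for permutations, and so is its inclusion $\Diamond_j s_\sigma U\subseteq s_\sigma\Diamond_i U$ in general.

\section{Representation of cylindric and polyadic lattices}

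We place a copy of the algebra at each tuple, and compare elements of two copies by quantifying away whatever the tuples do not share. The next lemma turns such comparisons into a concept lattice.

\begin{lemma}\label{lem:glue}
Let $\A$ be a lattice and $W$ a nonempty set. For $d,e\in W$, let $m_{de}:\A\to\A$ preserve finite joins, and suppose that for all $d,e,w\in W$,
\begin{equation}\label{eq:triangle}
m_{dd}=\mathrm{id}\qquad\text{and}\qquad m_{dw}\leq m_{ew}m_{de}.
\end{equation}
Then there are a complete lattice $\Lat$, finite if $\A$ and $W$ are, and lattice embeddings $\eta_d:\A\to\Lat$ with the following properties.
\begin{enumerate}
\item The elements $\eta_d(a)$ are join-dense and meet-dense, and $\eta_d(a)\leq\eta_e(b)$ iff $m_{de}a\leq b$.
\item If $h\dashv k$ on $\A$ and $h$ commutes with every $m_{de}$, then there are $\bar h\dashv\bar k$ on $\Lat$ with $\bar h\eta_d=\eta_d h$ and $\bar k\eta_d=\eta_d k$ for all $d$.
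\item If $\A$ is an ortholattice and $m_{de}a\leq b$ always implies $m_{ed}(b^\perp)\leq a^\perp$, then $\Lat$ has an orthocomplement preserved by every $\eta_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $W\times\A$, let $(d,a)\sqsubseteq(e,b)$ iff $m_{de}a\leq b$. This is a preorder by \eqref{eq:triangle}. Let $\Lat$ be its MacNeille completion and $\eta_d(a)$ the image of $(d,a)$. Then item 1 holds, and $\eta_d$ is injective since $m_{dd}=\mathrm{id}$. For finite $F\subseteq\A$, the element $\eta_e(b)$ is an upper bound of $\eta_d[F]$ iff $m_{de}\bigvee F\leq b$, and a lower bound iff $m_{ed}b\leq\bigwedge F$. By density, $\eta_d$ preserves finite joins and meets.

For item 2, commutation and adjunction give
\begin{equation}\label{eq:adj}
\eta_d(ha)\leq\eta_e(b)\quad\text{iff}\quad hm_{de}a\leq b\quad\text{iff}\quad\eta_d(a)\leq\eta_e(kb).
\end{equation}
Put $\bar hu=\bigvee\{\eta_d(ha)\mid\eta_d(a)\leq u\}$ and $\bar kv=\bigwedge\{\eta_e(kb)\mid v\leq\eta_e(b)\}$. Density and \eqref{eq:adj} give $\bar h\dashv\bar k$. By commutation, $(d,a)\mapsto(d,ha)$ preserves $\sqsubseteq$, so $\bar h\eta_d=\eta_d h$. Hence, by \eqref{eq:adj}, the same elements $\eta_d(a)$ lie below $\bar k\eta_e(b)$ and below $\eta_e(kb)$, so these two are equal.

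In item 3, $(d,a)\mapsto(d,a^\perp)$ is an involution reversing $\sqsubseteq$. It induces the order-reversing involution $(B,Y)\mapsto(Y^\perp,B^\perp)$ of $\Lat$, which sends $\eta_d(a)$ to $\eta_d(a^\perp)$. If $\eta_d(a)\leq u\wedge u^\perp$, then $\eta_d(a)\leq u\leq\eta_d(a^\perp)$, so $a=\bot$. Thus $u\wedge u^\perp=\bot$. \qed
\end{proof}

\begin{theorem}\label{thm:rep}
Let $\A$ be a cylindric $\mathsf{B}$-algebra of dimension $n$ and $|D|\geq 2$, or a polyadic $\mathsf{B}$-algebra of dimension $n$ and $|D|\geq 2n$. Then $\A$ embeds into the corresponding set algebra $\Lat^{D^n}$ for some complete $\Lat\in\mathsf{B}$. If $\A$ and $D$ are finite, $\Lat$ can be taken finite.
\end{theorem}
\begin{proof}
We first treat lattices, and then the additional operations.

{\em Cylindric lattices.} Let $W=D^n$ and $m_{de}=\Diamond_{\Delta(d,e)}$, where $\Delta(d,e)=\{i\mid d(i)\neq e(i)\}$. Lemma \ref{lem:calc}.1 gives \eqref{eq:triangle}. With $\Lat$ and $\eta_d$ from Lemma \ref{lem:glue}, put $r_a(d)=\eta_d(a)$. Then $a\mapsto r_a$ is a lattice embedding. Since $|D|\geq 2$, the largest of the sets $\Delta(d',e)$ with $d'\equiv_i d$ is $\Delta(d,e)\cup\{i\}$. Therefore
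\begin{align*}
(\Diamond_i r_a)(d)\leq\eta_e(b)&\quad\text{iff}\quad m_{de}\Diamond_i a\leq b\quad\text{iff}\quad\eta_d(\Diamond_i a)\leq\eta_e(b),\\
\eta_e(b)\leq(\Box_i r_a)(d)&\quad\text{iff}\quad\Diamond_i m_{ed}b\leq a\quad\text{iff}\quad\eta_e(b)\leq\eta_d(\Box_i a).
\end{align*}
By density, the embedding preserves $\Diamond_i$ and $\Box_i$.

{\em Polyadic lattices.} Let $W$ be the set of injective tuples in $D^n$. For $d,e\in W$, let $J(d,e)=\{i\mid d(i)\notin\ran(e)\}$. Choose a permutation $\pi$ such that $e\pi$ and $d$ agree outside $J=J(d,e)$, and put
\[m_{de}=s_\pi\Diamond_J.\]
By Lemma \ref{lem:calc}.2 this does not depend on $\pi$. Since $J(e,d)=\pi[J]$, Lemma \ref{lem:calc}.3 gives
\begin{equation}\label{eq:converse}
m_{ed}=s_{\pi^{-1}}\Diamond_{\pi[J]}=\Diamond_J s_{\pi^{-1}}.
\end{equation}
Clearly $m_{dd}=\mathrm{id}$. Let $m_{ew}=s_\rho\Diamond_K$ and $m_{dw}=s_\theta\Diamond_{J(d,w)}$ be as defined above, and put $H=J\cup\pi^{-1}[K]$. Outside $H$ we have $w\rho\pi=e\pi=d$. Hence $J(d,w)\subseteq H$, and $\theta$ agrees with $\rho\pi$ outside $H$. So
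\[m_{ew}m_{de}=s_{\rho\pi}\Diamond_H=s_\theta\Diamond_H\geq m_{dw},\]
and Lemma \ref{lem:glue} applies.

Every $t\in D^n$ has the form $d\sigma$ with $d\in W$. Define
\[r_a(d\sigma)=\eta_d(s_\sigma a).\]
If $d\sigma=e\rho$, then $J(d,e)$ is disjoint from $\ran(\sigma)$ and $\pi\sigma=\rho$. By P4 and P1, $m_{de}s_\sigma a=s_\rho a$, so $\eta_d(s_\sigma a)\leq\eta_e(s_\rho a)$. By symmetry $r_a$ is well defined. The map $a\mapsto r_a$ is a lattice embedding, and it preserves substitutions by P1.

Next, $r_{\Diamond_i a}(t)=r_{\Diamond_i a}(t')$ whenever $t\equiv_i t'$. Indeed, if $\ran(t)\cup\ran(t')$ has at most $n$ elements, both tuples factor through one $d\in W$, and P2 applies. Otherwise both are injective and $m_{tt'}=m_{t't}=\Diamond_i$, and Lemma \ref{lem:glue}.1 applies. The same holds for $\Box_i a=\Diamond_i\Box_i a$. It follows that $\Diamond_i r_a\leq r_{\Diamond_i a}$ and $r_{\Box_i a}\leq\Box_i r_a$.

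For the converse inequalities, fix $t\in D^n$, $e\in W$ and $b\in\A$. As $|D|\geq 2n$, there is $t'\equiv_i t$ whose $i$th entry occurs neither in $e$ nor elsewhere in $t'$. Write $t'=d\sigma$ and $j=\sigma(i)$. Then $\sigma^{-1}(j)=\{i\}$ and $j\in J(d,e)$. If $(\Diamond_i r_a)(t)\leq\eta_e(b)$, then $m_{de}s_\sigma a\leq b$, so by P3
\[m_{de}s_\sigma\Diamond_i a=m_{de}\Diamond_j s_\sigma a=m_{de}s_\sigma a\leq b.\]
Thus $r_{\Diamond_i a}(t)=r_{\Diamond_i a}(t')\leq\eta_e(b)$. If $\eta_e(b)\leq(\Box_i r_a)(t)$, then by \eqref{eq:converse} we have $\Diamond_j m_{ed}b=m_{ed}b\leq s_\sigma a$. Hence $m_{ed}b\leq\Box_j s_\sigma a=s_\sigma\Box_i a$, that is, $\eta_e(b)\leq r_{\Box_i a}(t')=r_{\Box_i a}(t)$. By density, $\Diamond_i$ and $\Box_i$ are preserved.

{\em Additional operations.} These commute with substitutions, so in both constructions it suffices to extend them to $\Lat$ in such a way that every $\eta_d$ preserves them.

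For $\mathcal{L}$-algebras, first replace $\A$ by its canonical extension. Apart from C1, each axiom compares two composites of join-preserving maps, or two composites of meet-preserving maps, so the axioms persist (cf.~Section \ref{sec:prelim}). Now each $f\in\mathcal{F}$ is the left member, and each $g\in\mathcal{G}$ the right member, of an adjoint pair $h\dashv k$. The map $h$ commutes with all $\Diamond_i$ and with $s_\pi$ for all permutations $\pi$; in the case of $g$ this follows by taking left adjoints. So Lemma \ref{lem:glue}.2 applies.

For Kent algebras, apply Lemma \ref{lem:glue}.2 to the two given adjoint pairs. The extended diamonds preserve all joins and satisfy the closure, respectively interior, laws on a join-dense set. Hence they satisfy them everywhere.

For ortholattices, write $m_{de}=s_\pi\Diamond_J$, with $s_\pi$ the identity in the cylindric case. Then $m_{de}a\leq b$ iff $a\leq\Box_J s_{\pi^{-1}}b$, which by C4 and \eqref{eq:converse} is equivalent to $m_{ed}(b^\perp)\leq a^\perp$. So Lemma \ref{lem:glue}.3 applies. \qed
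\end{proof}

By Lemmas \ref{lem:commute} and \ref{lem:setrfc}, the cylindric lattices are therefore, up to isomorphism, exactly the subalgebras of complex algebras of $n$-dimensional rough formal contexts.

\begin{remark}
For cylindric lattices and ortholattices, the proof works for any infinite set of coordinates, with no local finiteness assumption. For infinite $J$, let $\Diamond_J\bot=\bot$ and $\Diamond_J a=\top$ for $a\neq\bot$. Then Lemma \ref{lem:calc}.1 and the hypothesis of Lemma \ref{lem:glue}.3 still hold, and nothing else changes.
\end{remark}

\begin{corollary}\label{cor:ra}
For every relation algebra $\mathbb{R}$ there are a complete ortholattice $\Lat$, finite if $\mathbb{R}$ is, and an injection $a\mapsto r_a$ of $\mathbb{R}$ into the $6\times 6$ matrices over $\Lat$ which preserves the Boolean operations entrywise and satisfies
\[r_{a;b}(x,y)=\bigvee_z\bigl(r_a(x,z)\wedge r_b(z,y)\bigr),\qquad r_{\breve a}(x,y)=r_a(y,x),\qquad r_{1'}(x,x)=\top.\]
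\end{corollary}
\begin{proof}
Passing to the canonical extension, assume that $\mathbb{R}$ is complete and atomic. Let $n=3$, and let $\mathcal{M}$ consist of the $3\times 3$ matrices of atoms with $M(i,i)\leq 1'$, $M(j,i)=M(i,j)^{\smile}$ and $M(i,j)\leq M(i,l);M(l,j)$. These form a cylindric basis \cite{Maddux89,HH}. In particular, (a) any atoms $a,b,c$ with $a\leq b;c$ occur as $M(0,1),M(0,2),M(2,1)$ for some $M$, and (b) if $M\equiv_{\{i,j\}}Q$, then $M\equiv_i N\equiv_j Q$ for some $N$.

By (b), $\mathcal{M}^+$ satisfies C3. In the remaining case of P3, $\sigma$ sends $i$ to $j$ and the other indices $l,l'$ to some $p\neq j$. Let $q$ be the index outside $\ran(\sigma)$, and suppose $M\sigma\equiv_i P$. Put $Q=P\rho$, where $\rho(j)=i$ and $\rho(p)=\rho(q)=l$. Then $M\equiv_{\{j,q\}}Q$, and $Q\sigma=P$ because $P(l,l')\leq 1'$. By (b) there is $N$ with $M\equiv_j N\equiv_q Q$, and then $N\sigma=P$, as required.

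So $\mathcal{M}^+$ is a polyadic ortholattice, and Theorem \ref{thm:rep} represents it with $|D|=6$. The set $U_a=\{M\mid M(0,1)\leq a\}$ is fixed by $\Diamond_2$, so its image is a function $r_a$ of the first two coordinates. By (a), and since $M(0,1)$ determines $M(0,0)$ and $M(1,1)$, the map $a\mapsto U_a$ is a Boolean embedding and
\[U_{a;b}=\Diamond_2\{M\mid M(0,2)\leq a\text{ and }M(2,1)\leq b\}.\]
The three equations follow because $\{M\mid M(\sigma0,\sigma1)\leq a\}=s_\sigma U_a$. \qed
\end{proof}

We turn to first-order formulas without equality, constants or function symbols, in the language of lattices or of ortholattices. A structure interprets relation symbols by maps from powers of its domain into a complete (ortho)lattice, and quantifiers by joins and meets. It satisfies $\phi\vdash\psi$ if, under every assignment, the value of $\phi$ is below that of $\psi$. An {\em $n$-variable sequent} uses only $x_0,\ldots,x_{n-1}$ and symbols of arity at most $n$. Such sequents are polyadic inequalities: read $P(x_{\sigma0},\ldots,x_{\sigma(k-1)})$ as $s_\sigma\Diamond_{\{k,\ldots,n-1\}}p$.

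\begin{corollary}\label{cor:fo}
In first-order lattice logic and in first-order orthologic, as just defined:
\begin{enumerate}
\item An $n$-variable sequent follows from a set $\Gamma$ of $n$-variable sequents iff it does so in all polyadic (ortho)lattices of dimension $n$. If it does not, there is a countermodel with $2n$ individuals, which has finitely many truth values if $\Gamma$ is finite.
\item Consequence from finite sets of sequents is decidable in polynomial time for each fixed $n$, and is \textsc{ExpTime}-complete when $n$ is not fixed.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Theorem \ref{thm:rep}, except for its last claim. For that, take the finite poset of the values of all subformulas in the countermodel, add the bounds, and close under the orthocomplement if there is one. Its MacNeille completion is a finite (ortho)lattice in which all these values are unchanged.

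For item 2, introduce one lattice variable for each subformula and each of the $(2n)^n$ assignments. Quantifiers become finite joins and meets. This gives an instance of the uniform word problem, of size polynomial in the input and in $(2n)^n$. That problem is in polynomial time for lattices \cite{Cosmadakis} and for ortholattices \cite{GK}.

For hardness, recall that it is \textsc{ExpTime}-hard to decide whether a Datalog program over the constants $0,1$ derives a given ground atom \cite{DEGV}. Replace $0,1$ by new variables $u,v$, add $u,v$ as arguments to every atom, and read rules as sequents, with $\top$ for an empty body. Derivable atoms then have value $\top$ in every model. An underivable atom fails in the two-valued structure on $\{0,1\}$ which is the least model of the program at $(u,v)=(0,1)$ and makes all atoms true at other pairs. \qed
\end{proof}

Decidability of first-order orthologic, in doubly exponential time, is due to Aguilera and Byd\v{z}ovsk\'y \cite{AB}. The connection between orthologic and Datalog appears in \cite{GK}.

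\section{The limits of finite axiomatizability}

A {\em fusion} on a complete lattice is a binary operation $\cdot$ which preserves arbitrary joins in each coordinate. Products are bracketed to the left. We show that any fusion can simulate classical refutations of the following kind of constraint system.

\begin{definition}
A {\em system} $\Sigma$ consists of a finite set $V$ of symbols, each with a set $\dim(v)\subseteq\n$; a nonempty set of {\em covers} $\kappa=(J_\kappa,P_\kappa)$ with $J_\kappa\subseteq\n$ and $\varnothing\neq P_\kappa\subseteq V$; and a set of {\em clashes}, which are nonempty subsets of $V$. A {\em solution} in a cylindric lattice is a family $(a_v)_{v\in V}$ such that
\[\Diamond_i a_v=a_v\ \text{ for }i\notin\dim(v),\qquad\Diamond_{J_\kappa}\bigvee_{v\in P_\kappa}a_v=\top,\qquad\bigwedge_{v\in Z}a_v=\bot\]
for all covers $\kappa$ and clashes $Z$. The system is {\em satisfiable} if it has a solution in some two-valued set algebra $\two^{D^n}$.
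\end{definition}

\begin{lemma}\label{lem:herbrand}
For every unsatisfiable system $\Sigma$ there is an inequality $\varepsilon_\Sigma$, in the language of cylindric lattices with a binary operation $\cdot$, such that:
\begin{enumerate}
\item $\varepsilon_\Sigma$ is valid in $\Lat^{D^n}$ whenever $\cdot$ is a fusion on $\Lat$;
\item $\varepsilon_\Sigma$ fails in every nontrivial cylindric lattice with an order-preserving operation $\cdot$ in which $\Sigma$ has a solution satisfying
\begin{equation}\label{eq:weak}
\top\cdot\top=\top,\qquad a_v\cdot\top\leq a_v,\qquad\top\cdot a_v\leq a_v\qquad(v\in V).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be the set of closed terms built from a constant $o$ and $n$-ary symbols $g_{\kappa,j}$, for covers $\kappa$ and $j\in J_\kappa$. A {\em task} is a pair $(\kappa,t)$ with $t\in H^n$. Its {\em target} is obtained from $t$ by replacing the $j$th entry with $g_{\kappa,j}(t)$ for every $j\in J_\kappa$. A {\em selection} on a set of tasks picks a member of $P_\kappa$ for each task $(\kappa,t)$ in the set. It is {\em bad} if there are a clash $Z$ and $u\in H^n$ such that every $v\in Z$ is picked for a task whose target agrees with $u$ on $\dim(v)$.

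A selection on all tasks which is not bad would give a solution in $\two^{H^n}$: let $a_v$ consist of the tuples which agree on $\dim(v)$ with the target of a task for which $v$ is picked. So, by compactness, there is a finite nonempty set of tasks on which every selection is bad. Enlarge it so that it contains $(\kappa,t)$ whenever some $g_{\kappa,j}(t)$ occurs in one of its tasks. List it without repetition as $(\kappa_1,t_1),\ldots,(\kappa_N,t_N)$, by nondecreasing depth of $t_l$, and let $u_l$ be the $l$th target. Put
\[H_l=\{o\}\cup\{g_{\kappa_p,j}(t_p)\mid p\leq l,\ j\in J_{\kappa_p}\}.\]
Then $t_l\in H_{l-1}^n$ and $u_l\in H_l^n$, and the terms $g_{\kappa_l,j}(t_l)$ are distinct and lie outside $H_{l-1}$.

Regard the symbols as variables, and put
\[\hat v=\Diamond_{\n\setminus\dim(v)}v,\qquad\phi=\bigwedge_\kappa\Box_{\n}\Diamond_{J_\kappa}\bigvee_{v\in P_\kappa}\hat v.\]
Let $\Omega$ be the finite set of products of $N$ factors, each of the form $\top$ or $\hat v$, whose factors include $\{\hat v\mid v\in Z\}$ for some clash $Z$. Define $\varepsilon_\Sigma$ to be
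\[\phi^N\leq\bigvee_{w\in\Omega}\Diamond_{\n}w.\]

For item 1, fix a valuation in $\Lat^{D^n}$ and let $a_v$ be the value of $\hat v$. The value of $\phi$ is a constant function, say with value $\lambda$. For every $\iota:H_{l-1}\to D$, the conjunct of $\phi$ for $\kappa_l$ gives
\[\lambda\leq\bigvee\{a_v(\iota'u_l)\mid v\in P_{\kappa_l},\ \iota':H_l\to D\text{ extends }\iota\}.\]
Since fusion preserves joins, induction on $l$ yields
\[\lambda^l\leq\bigvee\{a_{v_1}(\iota u_1)\cdots a_{v_l}(\iota u_l)\mid\iota:H_l\to D,\ v_p\in P_{\kappa_p}\text{ for }p\leq l\}.\]
Consider a product in this join for $l=N$. The selection $v_1,\ldots,v_N$ is bad, say by $Z$ and $u$. Replacing irrelevant entries by $o$, we may assume $u\in H_N^n$. For each $v\in Z$ choose a position $p$ with $v_p=v$ and with $u_p$ agreeing with $u$ on $\dim(v)$. The factor there equals $a_v(\iota u)$. Replacing all other factors by $\top$ shows that the product is below the value of some $w\in\Omega$ at $\iota u$, hence below the constant value of $\Diamond_{\n}w$.

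For item 2, evaluate at the solution. Then $\hat v=a_v$ and $\phi=\top$, so $\phi^N=\top$. By \eqref{eq:weak} and monotonicity, each $w\in\Omega$ is below all its factors, and so equals $\bot$. \qed
\end{proof}

The classical input is collected in the next proposition. It recasts results of \cite{Monk,Johnson,Maddux80} in the form we need, and is proved in the appendix.

\begin{proposition}\label{prop:monk}
Let $n\geq 3$.
\begin{enumerate}
\item For each $k\geq n$ there are an unsatisfiable system $\Sigma_k$ and a finite nontrivial algebra $\A_k=\mathcal{M}_k^+$ satisfying C3 such that $\Sigma_k$ has a solution in $\A_k$ consisting of sets of the form $\{M\mid M(i,j)=c\}$. Every nonprincipal ultraproduct of the $\A_k$ embeds into a polyadic set algebra $\two^{D^n}$.
\item Satisfiability of systems is undecidable.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:fusion}
Let $n\geq 3$, and let $\mathsf{K}$ be a class of complete lattices with further finitary operations. Suppose that a binary term $\cdot$ defines a fusion in every member of $\mathsf{K}$, and that $\mathsf{K}$ has a two-element member in which $\cdot$ is $\wedge$. Then the equational theory of the cylindric set algebras $\Lat^{D^n}$ with $\Lat\in\mathsf{K}$ is not finitely axiomatizable, and their quasi-equational theory is undecidable. The same holds for polyadic set algebras.
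\end{theorem}
\begin{proof}
Every operation of the two-element member is given by a Boolean term. Expand each $\A_k$ using these terms, so that $\cdot$ becomes $\wedge$ and \eqref{eq:weak} holds. By Lemma \ref{lem:herbrand}, $\varepsilon_{\Sigma_k}$ belongs to the equational theory and fails in $\A_k$. A nonprincipal ultraproduct of the $\A_k$ embeds into a set algebra over the two-element member, so it satisfies the theory. By \L o\'s's theorem, a finite axiomatization would hold in some $\A_k$, a contradiction.

Given a system $\Sigma$, consider the quasi-equation stating that if $(a_v)$ is a solution satisfying \eqref{eq:weak}, then $\top=\bot$. If $\Sigma$ is unsatisfiable, it is valid by Lemma \ref{lem:herbrand}. Otherwise it fails in a two-valued set algebra. Now apply Proposition \ref{prop:monk}.2. \qed
\end{proof}

The theorem applies, for instance, to the complete members of any variety of residuated lattices containing the two-element Boolean algebra. So the finite axiomatizations of one-variable substructural logics in \cite{CMT} have no equational counterpart in three or more variables for such varieties.

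\begin{theorem}\label{thm:dich}
Let $n\geq 3$, and let $\mathcal{L}$ be a finite signature of order-preserving normal connectives as in Section \ref{sec:prelim}. The equational theory of the $n$-dimensional cylindric set algebras over complete $\mathcal{L}$-algebras is finitely axiomatizable iff every connective of $\mathcal{L}$ is unary. The same holds for polyadic set algebras.
\end{theorem}
\begin{proof}
If all connectives are unary, Theorem \ref{thm:rep} gives a finite axiomatization. If some $f\in\mathcal{F}$ has arity at least two, then $f(a,b,\top,\ldots,\top)$ is a fusion. Interpreting the members of $\mathcal{F}$ as meets and those of $\mathcal{G}$ as joins makes $\two$ a complete $\mathcal{L}$-algebra, so Theorem \ref{thm:fusion} applies. The case of $g\in\mathcal{G}$ is order-dual. \qed
\end{proof}

Finally, weak forms of distributivity can produce a fusion on the relevant truth values.

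\begin{theorem}\label{thm:mod}
Let $n\geq 4$. Let $\mathsf{K}$ contain $\two$ and be a class of complete modular lattices, or a class of complete orthomodular lattices with the orthocomplement in the language. Then the quasi-equational theory of the polyadic set algebras $\Lat^{D^n}$ with $\Lat\in\mathsf{K}$ is not finitely axiomatizable.
\end{theorem}
\begin{proof}
We claim that if $h:\A_k\to\Lat^{D^n}$ is a homomorphism with $\Lat\in\mathsf{K}$, then $\Lat$ is trivial. As $\A_k$ is finite, this claim is expressed by a quasi-equation, which fails in $\A_k$. The ultraproduct argument of Theorem \ref{thm:fusion} then finishes the proof.

The images under $h$ of $\{M\mid M(0,1)=c\}$ and of its complement depend only on the first two coordinates. Call them $p_c(x,y)$ and $p'_c(x,y)$. Since $h$ preserves substitutions, it sends $\{M\mid M(i,j)=c\}$ to $d\mapsto p_c(d(i),d(j))$, and likewise for complements. Let $B$ be the sublattice of $\Lat$ generated by all $p_c(x,y)$ and $p'_c(x,y)$.

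Fix $p=p_c(x,y)$ and $p'=p'_c(x,y)$. These are complements, and orthocomplements in the orthomodular case. In either case $(u,v)\mapsto u\vee v$ is a lattice embedding of $[\bot,p]\times[\bot,p']$ into $\Lat$ \cite{Birkhoff,Kalmbach}. Let $q$ be a generator of $B$, with arguments $z,w$. Since $n\geq 4$, we can evaluate $h$ at a tuple beginning with $x,y,z,w$. This gives a Boolean sublattice containing $p$, $p'$ and $q$. Hence $q=(q\wedge p)\vee(q\wedge p')$ lies in the image of the embedding. That image therefore includes $B$, so $p$ and $p'$ are central in $B$. The centre of a lattice is a Boolean sublattice \cite{Birkhoff}, so $B$ is Boolean.

A subset of $B$ whose join in $\Lat$ is $\top$ also has join $\top$ in $B$ and in its MacNeille completion $\overline B$. So $h$ carries the solution of $\Sigma_k$ to a solution in $\overline B^{D^n}$. Meet is a fusion on the complete Boolean algebra $\overline B$, and Lemma \ref{lem:herbrand} gives $\top=\bot$. \qed
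\end{proof}

We leave open the case $n=2$ of Theorem \ref{thm:dich}, and whether Theorem \ref{thm:mod} holds for $n=3$, without substitutions, or for every nontrivial proper variety of lattices.

\appendix
\section{Properties of the classical examples}

This appendix proves Proposition \ref{prop:monk}. Given nonempty sets $K$ of {\em hues} and $S$ of {\em shades}, let $C=\{0\}\cup(K\times S)$ be the set of {\em colours}. A triple of colours is {\em forbidden} if one entry is $0$ and the other two differ, or if all three are nonzero and have the same hue. A {\em network} on a set $X$ is a symmetric map $M:X^2\to C$ with $M(x,x)=0$ such that no triple $(M(x,y),M(y,z),M(x,z))$ is forbidden. In a network, $M(x,y)=0$ is an equivalence relation, and colours depend only on equivalence classes.

\begin{lemma}\label{lem:extend}
Let $N$ be a network on $Z$ with $|Z|\leq|K|$, let $X\subseteq Z$ be finite, and let $y\notin Z$. Every network $M$ on $X\cup\{y\}$ which agrees with $N$ on $X$ has a common extension with $N$ to a network on $Z\cup\{y\}$.
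\end{lemma}
\begin{proof}
If $M(y,x)=0$ for some $x\in X$, make $y$ a copy of $x$. Otherwise, $M$ determines a nonzero colour from $y$ to each class of $N$ meeting $X$. Join $y$ to the other classes by colours whose hues are pairwise distinct and do not occur on the edges from $y$ to $X$. There are enough hues for this. Consider a triangle $y,z,z'$ with $z,z'\in Z$. If $z,z'$ are equivalent, its colours are $c,0,c$. If both classes meet $X$, it is coloured like a triangle of $M$. In the remaining case its colours are nonzero and include two different hues. \qed
\end{proof}

For $k\geq n$, take $|K|=k$ and $S=\{1,\ldots,R\}$, where $R\geq k$ is chosen by Ramsey's theorem so that every colouring of the pairs from $S$ by $k$ hues has a monochromatic triangle. Let $\mathcal{M}_k$ be the set of networks on $\n$.

The system $\Sigma_k$ has symbols $v_{ijc}$ for $0\leq i<j\leq 2$ and $c\in C$, with $\dim(v_{ijc})=\{i,j\}$. Its covers are all the pairs
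\[(\varnothing,\{v_{ijc}\mid c\in C\}),\qquad(\{i\},\{v_{ijc}\}),\qquad(\{j\},\{v_{ijc}\}).\]
Its clashes are the sets $\{v_{ijc},v_{ijc'}\}$ with $c\neq c'$ and the sets $\{v_{01a},v_{12b},v_{02c}\}$ with $(a,b,c)$ forbidden.

\subsection{A solution in $\A_k$}

If $M\equiv_{\{i,j\}}N$ with $i\neq j$, Lemma \ref{lem:extend} gives a network agreeing with $M$ on $\n\setminus\{i\}$ and with $N$ on $\n\setminus\{j\}$. Hence $\A_k=\mathcal{M}_k^+$ satisfies C3. Assign $\{M\mid M(i,j)=c\}$ to $v_{ijc}$. By Lemma \ref{lem:extend}, any network can be changed at $j$ alone, or at $i$ alone, so as to give the edge $\{i,j\}$ the colour $c$. This verifies the last two kinds of covers. The other conditions on a solution are immediate.

\subsection{Unsatisfiability}

A solution in $\two^{D^n}$ gives maps $c_{01},c_{12},c_{02}:D^2\to C$, each taking every value in every row and every column, such that $(c_{01}(x,y),c_{12}(y,z),c_{02}(x,z))$ is never forbidden. Fix $x\in D$ and a hue $h$. For each $s\in S$ choose $y_s$, and then $x_s$ and $z_s$, with
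\[c_{01}(x,y_s)=(h,s),\qquad c_{01}(x_s,y_s)=0,\qquad c_{12}(y_s,z_s)=0.\]
Put $\gamma(s,t)=c_{12}(y_s,z_t)$. The triangle $(x,y_t,z_t)$ gives $c_{02}(x,z_t)=(h,t)$. So the triangle $(x,y_s,z_t)$ gives $\gamma(s,t)\neq 0$ for $s\neq t$. The triangles $(x_s,y_s,z_t)$ and $(x_s,y_t,z_t)$ give
\[\gamma(s,t)=c_{02}(x_s,z_t)=c_{01}(x_s,y_t).\]
By the choice of $R$ there are $r<s<t$ such that $\gamma(r,s)$, $\gamma(s,t)$ and $\gamma(r,t)$ have the same hue. These are the colours of the triangle $(x_r,y_s,z_t)$, a contradiction.

\subsection{Representability of the ultraproduct}

By \L o\'s's theorem, a nonprincipal ultraproduct of the $\A_k$ embeds into $\mathcal{M}^+$, where $\mathcal{M}$ is the set of networks on $\n$ over the ultraproducts $K^*$ and $S^*$ of the sets of hues and shades. Both $K^*$ and $S^*$ have cardinality $2^{\aleph_0}$.

A network on at most $2^{\aleph_0}$ points has at most $2^{\aleph_0}$ one-point extensions of finite subnetworks, up to the name of the new point. Realize them successively by Lemma \ref{lem:extend}, taking unions at limit stages. Starting from one point and repeating this $\omega$ times, we obtain a network $G$ on a set $D$ which realizes every one-point extension of each of its finite subnetworks.

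For $d\in D^n$ put $G_d(i,j)=G(d(i),d(j))$. The map $d\mapsto G_d$ is onto $\mathcal{M}$ and satisfies $G_{d\sigma}=G_d\sigma$. Moreover, $N\equiv_i G_d$ iff $N=G_e$ for some $e\equiv_i d$. Hence $U\mapsto\{d\mid G_d\in U\}$ embeds $\mathcal{M}^+$ into the polyadic set algebra $\two^{D^n}$.

\subsection{Undecidability}

By \cite{Maddux80}, it is undecidable whether a term $t$ built from variables by $\wedge$, $\neg$, $\Diamond_0$, $\Diamond_1$, $\Diamond_2$ takes a nonzero value in some $\two^{D^3}$. Unused coordinates do not affect this, so the same holds for $\two^{D^n}$.

Given $t$, take symbols $u^+,u^-$ for every subterm $u$, with the cover $(\varnothing,\{u^+,u^-\})$ and the clash $\{u^+,u^-\}$. Let $\dim(u^\pm)=\n\setminus\{i\}$ if $u$ has the form $\Diamond_i w$, and $\dim(u^\pm)=\n$ otherwise. Add clashes excluding every violation of the truth tables of $\wedge$ and $\neg$. For $u=\Diamond_i w$, add the clash $\{w^+,u^-\}$ and the cover $(\{i\},\{u^-,w^+\})$. Finally add the cover $(\n,\{t^+\})$. By induction on subterms, in a two-valued solution $u^+$ denotes the value of $u$ and $u^-$ its complement. Conversely, any valuation with $t\neq\bot$ gives a solution. So the system is satisfiable iff $t$ takes a nonzero value. \qed

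\end{document}
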